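# How Much Must Players Forget? Recency Bias and Day-to-Day Convergence in Random Utility Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies random utility learning in zero-sum and monotone games when a payoff observed $j$ periods ago receives weight $k_j$. Let $K_t=\sum_{j<t}k_j$. For every mixture of exponential forgetting curves, and noise above a game-independent threshold, we show that day-to-day play converges to Nash equilibrium in every game if and only if $K_t\to\infty$. Convergence is uniform over games if and only if, in addition, $K_{2t}/K_t\to1$. Among power laws, only $k_j=1/j$ has this property. For logit choice we determine the optimal uniform rates. They are $(\log t)^{-2+o(1)}$ over all forgetting curves, and $t^{-1/2+o(1)}$ over all bounded nonnegative weights that may depend on calendar time.

## 1. Introduction

In the Random Utility Model (RUM), a decision maker maximizes the sum of a utility index and a preference shock. Melo (2025) takes the index to be the cumulative past payoff. He shows that the resulting Social Surplus Algorithm (SSA) is Hannan consistent, that it accommodates a bounded recency term, and that its time-averaged play approximates a coarse correlated equilibrium.

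Time averages say little about what players do on a given day. Even in zero-sum games, logit learners with perfect memory spiral away from equilibrium (Bailey and Piliouras, 2018). A one-step recency term restores convergence (Daskalakis and Panageas, 2019). However, Cai et al. (2024) show that this convergence can be arbitrarily slow, already in $2\times2$ games. They attribute the slowness to a lack of *forgetfulness*, a notion they leave informal.

We ask how much forgetting is necessary and sufficient, and what speed of convergence it can deliver. To do so, we replace the cumulative payoff in the SSA by a weighted sum. This covers the power-law forgetting documented in psychology (Wixted and Ebbesen, 1991).

The paper has three contributions. First, any completely monotone forgetting curve that tends to zero and is not summable leads play to Nash equilibrium. This holds for every smooth RUM and every monotone game, with a constant noise level and no added recency term. Equilibrium need not be unique, and we identify the one selected.

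Second, we characterize uniform convergence. A game-independent rate exists exactly when total memory diverges and the share assigned to the first half of the history vanishes. Thus the slowness found by Cai et al. persists under every power law $j^{-\alpha}$ with $0<\alpha<1$.

Third, we find the optimal rates for the multinomial logit (MNL) model. With weights that depend only on the age of an observation, the optimal rate is $1/\log^2t$, up to powers of $\log\log t$. With arbitrary bounded nonnegative weights it is $1/\sqrt t$, up to a factor $\sqrt{\log t}$. In particular, no predetermined schedule of bounded step sizes, discounting, optimism and restarts attains the $1/t$ rate available to other uncoupled algorithms (Cai et al., 2025).

Section 2 presents the model. Sections 3 and 4 treat convergence and uniform convergence, and Section 5 treats rates. Section 6 discusses earlier work and Section 7 concludes. All proofs are in Appendix A.

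**Notation.** There are $I\ge2$ players, each with between $2$ and $N$ actions. The set of mixed strategy profiles is $X$. We use the dual norms $\|x\|^2=\sum_i\|x_i\|_1^2$ and $\|v\|_*^2=\sum_i\|v_i\|_\infty^2$. Positive constants $c,C$ may change from line to line. They never depend on the game or the date.

## 2. Games and the Social Surplus Algorithm with forgetting

A game is described by its payoff vectors $u(x)=(u_i(x))_i$, where $u_{ia}(x)$ is the payoff of action $a$ to player $i$. Fix the action sets. Let $\mathcal G$ be the class of *monotone games*, those for which

$$\langle u(x)-u(z),x-z\rangle\le0,\qquad \|u(x)-u(z)\|_*\le\|x-z\|,\qquad \|u_i(x)\|_\infty\le1$$

for all $x,z\in X$. This class contains every two-player zero-sum game with payoffs in $[-1,1]$. After rescaling, it also contains zero-sum polymatrix games.

We measure distance from equilibrium by the total gain from unilateral deviations,

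$$\operatorname{Gap}(x)=\max_{z\in X}\langle u(x),z-x\rangle .$$

The Nash equilibria are the zeros of this function. In a monotone game they form a nonempty compact convex set.

Player $i$ has social surplus function $\varphi_i(\theta_i)=\mathbb E\max_a(\theta_{ia}+\epsilon_{ia})$, whose gradient is her vector of choice probabilities. Let $\varphi(\theta)=\sum_i\varphi_i(\theta_i)$. Its convex conjugate $\mathcal R$ is the associated regularizer.

**Assumption 1.** Each shock vector $\epsilon_i$ has mean zero, a density, and full support.

**Assumption 2.** For some $L>0$, $\|\nabla\varphi(\theta)-\nabla\varphi(\theta')\|\le L\|\theta-\theta'\|_*$ for all $\theta,\theta'$.

Both assumptions are maintained throughout. The second follows from the Hessian condition in Melo (2025). It holds for generalized nested logit models, and with $L=1$ for the MNL model. Players may use different RUMs.

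**Algorithm 1 (SSA with forgetting).** The inputs are $\eta>0$ and weights $w_{ts}\ge0$ for $1\le s<t$, common to all players. In period $t$ the players choose

$$x_t=\nabla\varphi(\theta_t),\qquad \theta_t=\frac1\eta\sum_{s=1}^{t-1}w_{ts}\,u(x_s).$$

Each player then observes her own vector $u_i(x_t)$.

Define the total memory and the worst-case gap by

$$K_t=\sum_{s=1}^{t-1}w_{ts},\qquad \Gamma_t=\sup_{u\in\mathcal G}\operatorname{Gap}(x_t).$$

We say that play *converges uniformly* if $\Gamma_t\to0$.

**Definition 1.** A *forgetting curve* is a bounded nonnegative sequence $(k_j)_{j\ge1}$, used through $w_{ts}=k_{t-s}$. It is *regular* if $k_j=\int\rho^{j-1}d\mu(\rho)$ for a finite nonzero measure $\mu$ on $[0,1)$.

Regular curves are the nonzero completely monotone sequences that tend to zero. They include exponential and quasi-hyperbolic discounting, and every power law $j^{-\alpha}$ with $\alpha>0$.

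We first record that forgetting is compatible with low regret.

**Proposition 1.** *Let $k$ be regular with $K_t\to\infty$. Against arbitrary payoffs in $[-1,1]$, the regret of player $i$ after $T\ge2$ periods is at most*

$$T\left(\frac{2\eta\varphi_i(0)}{K_T}+\frac{CL}{\eta}\right),$$

*where $C$ depends only on $k$.*

Thus the choice $\eta=\sqrt{K_T}$ gives Hannan consistency in the sense of Melo (2025).

## 3. Forgetting and convergence to Nash equilibrium

Let $x^*$ be the Nash equilibrium that minimizes $\mathcal R$. It is unique by strong convexity. In the MNL model it is the equilibrium of maximum entropy.

**Theorem 1.** *For every regular curve $k$ there is $\eta_0=\eta_0(k,L)$ such that, for each $\eta\ge\eta_0$, the following are equivalent:*

1. *$K_t\to\infty$.*
2. *$\operatorname{Gap}(x_t)\to0$ in every game in $\mathcal G$.*
3. *$x_t\to x^*$ in every game in $\mathcal G$.*

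The proof splits the curve into two parts. The quickly decaying part acts as a forecast of the next payoff, which offsets the instability caused by reacting with a delay. The slowly decaying part is a renewal sequence. It makes the current score an average of earlier scores plus the new payoff.

A vanishing share of that average falls on the initial score, which is zero. Play is therefore drawn toward the quantal response equilibria of McKelvey and Palfrey (1995) with vanishing noise, although $\eta$ never changes.

## 4. Uniform convergence

The time needed in Theorem 1 may depend on the game. The next result determines when it does not.

**Theorem 2.** *Let $k$ be regular and $\eta\ge\eta_0$. Then play converges uniformly if and only if*

$$K_t\to\infty\qquad\text{and}\qquad K_{2t}/K_t\to1. \tag{1}$$

*In that case, for $t\ge2$,*

$$\Gamma_t\le\frac{\eta\varphi(0)}{K_t}+C\sqrt{(1+\varphi(0))\,\frac{t\,k_t}{K_t}}, \tag{2}$$

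*where $C$ depends only on $k$, $L$ and $I$. Condition (1) is necessary for every $\eta>0$, already in $2\times2$ zero-sum games.*

The first part of (1) lets players respond to small payoff differences. The second prevents overshooting.

To see how overshooting arises, suppose one player faces a payoff difference of order $1/K_T$, so that her strategy is still drifting at date $T$. An opponent who keeps a fixed share of his memory on the first half of the history responds to an outdated strategy. He then neglects an action that has become substantially better.

**Corollary 1.** *Let $k_j=j^{-\alpha}$ and $\eta\ge\eta_0$.*

1. *If $\alpha>1$, play stays away from Nash equilibrium in some zero-sum game.*
2. *If $\alpha=1$, play converges uniformly and $\Gamma_t=\Theta(1/\log t)$.*
3. *If $0<\alpha<1$, play converges in every game in $\mathcal G$, but $\limsup_t\Gamma_t>0$.*

## 5. Optimal rates in the MNL model

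In this section all players use the MNL model. The lower bounds concern two-player zero-sum games with $3\times2$ actions. The upper bounds hold over all of $\mathcal G$, with constants independent of $N$.

**Theorem 3.** *For every forgetting curve, regular or not, and every $\eta>0$, there is $c>0$ such that*

$$\Gamma_t\ge\frac{c}{\log^2t\,\log\log t}\quad\text{for infinitely many }t.$$

*Conversely, for $k_j=\frac1j\sum_{l=1}^j\frac1l$ and any sufficiently large constant $\eta$,*

$$\Gamma_t\le C\log N\,\frac{(\log\log t)^2}{\log^2t}\quad\text{for all }t\ge3.$$

No time-invariant forgetting curve therefore gives a polynomial rate. Such a rate becomes possible when the weights depend on the date.

**Theorem 4.** *For all bounded nonnegative weights $(w_{ts})$ and every $\eta>0$, there is $c>0$ such that*

$$\Gamma_t\ge\frac{c}{\sqrt{t\log t}}\quad\text{for infinitely many }t.$$

*Conversely, $\eta=3$ and the weights*

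$$w_{ts}=\mathbf 1\{s=t-1\}+\prod_{l=s+1}^{t}\Big(1-\frac1{2\sqrt l}\Big)$$

*give $\Gamma_t\le C\log N/\sqrt t$ for all $t$.*

## 6. Related literature

The closest work is Cai et al. (2024). They prove that optimistic Follow-The-Regularized-Leader with standard regularizers has no game-independent last-iterate rate. Theorem 2 turns their forgetfulness intuition into a necessary and sufficient condition for regular curves. Our lower bounds adapt their idea of a game with one very small payoff difference.

Convergence in individual zero-sum games is known for optimistic multiplicative weights (Daskalakis and Panageas, 2019; Orabona, 2026). Stochastic fictitious play and exponentially discounted learning converge to perturbed equilibria (Hofbauer and Sandholm, 2002; Gao and Pavel, 2021). Theorem 1 obtains exact equilibrium, and a selection among equilibria, from forgetting alone. Schneider and Vodrahalli (2024) study a different effect of recency: mean-based learners with a sliding window can have linear regret.

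Several algorithms have uniform rates. Optimistic gradient descent attains $O(1/\sqrt t)$ (Cai, Oikonomou and Zheng, 2022). Entropy-regularized methods attain $O(\log T/T)$ at a horizon $T$ fixed in advance (Cen, Wei and Chi, 2021). The averaging reduction of Cai et al. (2025) attains $O(\log N/t)$ at every date, but is not an instance of Algorithm 1.

The entropy-regularized methods, started from uniform play, are instances of Algorithm 1. Theorem 4 therefore shows that no predetermined schedule with bounded step sizes extends their rate to all dates. The algorithm in our upper bound is decreasing entropy regularization, an idea used for example by Cai et al. (2023).

Our proofs borrow several tools:

- The inversion of moment sequences is due to Kaluza (1928).
- Combining such an inversion with convexity is classical in control and in Volterra equations (Zames and Falb, 1968; Clément and Nohel, 1981).
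- The cancellation of forecast errors follows Rakhlin and Sridharan (2013) and Syrgkanis et al. (2015).
- The Fenchel coupling comes from Mertikopoulos and Sandholm (2016).
- Selection by vanishing regularization goes back to Tikhonov and to Browder (1966).

## 7. Final remarks

For regular curves, convergence in each game requires unbounded total memory, and uniform convergence requires that this total also vary slowly. The results assume common weights and observation of expected payoffs. Heterogeneous memories and feedback from realized actions remain open, as do the lower-order factors in Theorems 3 and 4.

## Appendix A. Proofs

We use the following standard facts. On $X$, the function $\mathcal R$ is lower semicontinuous and $1/L$-strongly convex, and $-\varphi(0)\le\mathcal R\le0$. The point $\nabla\varphi(\theta)$ maximizes $\langle\theta,\cdot\rangle-\mathcal R$. The Fenchel coupling $F(y,z)=\varphi(y)+\mathcal R(z)-\langle y,z\rangle$ satisfies

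$$F(y,z)\ge\frac1{2L}\|z-\nabla\varphi(y)\|^2,\qquad F(y,\nabla\varphi(\theta))\le\frac L2\|y-\theta\|_*^2. \tag{3}$$

The function $\operatorname{Gap}$ is $3\sqrt I$-Lipschitz.

We also use a simple lower bound. Consider the zero-sum game in which player 1's first action pays her $1/(1+K_T)$ and her other actions pay zero. At date $T$ her scores differ by at most $1/\eta$. Full support then gives, for arbitrary weights,

$$\Gamma_T\ge c/(1+K_T). \tag{4}$$

The upper bounds rest on three lemmas.

**Lemma 1.** *Let $k$ be regular with $K_t\to\infty$. Then $k_j=\kappa(r_j+m_j)$ for $j\ge1$, where $\kappa>0$ and:*

1. *$r_j=\int\rho^jd\sigma(\rho)$ for $j\ge0$, with $\sigma$ a probability measure on $[0,1)$ and $\sum_jr_j=\infty$;*
2. *$r_j=\sum_{l=1}^jp_lr_{j-l}$ for $j\ge1$, with $(p_l)_{l\ge1}$ a nonincreasing probability vector;*
3. *$(m_j)_{j\ge1}$ is an exponentially decaying probability vector, and $m_j\le C_0p_j$ for some $C_0$.*

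*Proof.* For $b\in(0,1]$ put $g_b(\rho)=\min\{1/\rho,\,b/(1-\rho)\}$. The integral $\int\frac{1-g_b}{1-\rho}\,d\mu$ is finite and continuous in $b$, and it is nonpositive at $b=1$. As $b\downarrow0$ it increases to $\sum_jk_j=\infty$. Choose $b$ at which it vanishes, and set

$$\kappa=\int g_b\,d\mu,\qquad d\sigma=\frac{g_b}{\kappa}\,d\mu,\qquad m_j=\frac1\kappa\int\rho^{j-1}(1-\rho g_b)\,d\mu .$$

Then $k_j=\kappa(r_j+m_j)$, and the choice of $b$ gives $\sum_jm_j=1$. The function $1-\rho g_b$ is nonnegative and vanishes for $\rho\ge1/(1+b)$. Hence $0\le m_j\le C(1+b)^{-j}$.

For part 2, let $M$ be multiplication by $\rho$ on $L^2(\sigma)$, and let $\Pi$ be the projection orthogonal to the constants. Expand $r_j=\langle1,M^j1\rangle$ according to the first projection onto the constants. This gives the recursion, with

$$p_l=\langle1,M(\Pi M)^{l-1}1\rangle=\big\langle M^{1/2}1,\,(M^{1/2}\Pi M^{1/2})^{l-1}M^{1/2}1\big\rangle .$$

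By the spectral theorem, $p_l=\int\rho^{l-1}d\pi$ for a positive measure $\pi$ on $[0,1]$. So $p$ is nonnegative and nonincreasing. The generating functions satisfy $1-\hat p=1/\hat r$, which gives $\sum_lp_l=1$. With $q_t=\sum_{j\ge t}p_j$, the same relation gives

$$\sum_{t=1}^Tr_{T-t}\,q_t=1\qquad(T\ge1). \tag{5}$$

Since $r_j\to0$, (5) and dominated convergence force $\sum_tq_t=\infty$. Hence $\pi$ has mass above $1/(1+b)$, and $m_j\le C_0p_j$ follows. ∎

Write

$$S_T=\sum_{j=0}^{T-1}r_j,\qquad D_T=\sum_{t=1}^Tq_t,\qquad \beta_T=1-q_TS_T.$$

We have $q_T\to0$, $D_T\to\infty$ and $K_T\le\kappa S_T\le K_T+\kappa$. Since $r$ and $q$ are nonincreasing, (5) implies

$$\beta_T\ge0,\qquad r_TD_T\le1,\qquad D_TS_T\le2T,\qquad \beta_T\le r_TD_T. \tag{6}$$

For the third inequality, sum (5) over horizons up to $2T$. For the fourth, use (5) at horizon $2T$ and split the sum at $t=T$.

**Lemma 2.** *For each $t\ge1$, let $(p_{ts})_s$ and $(m_{ts})_s$ be probability vectors on the integers $s<t$. Assume $m_{ts}\le C_0p_{ts}$, and let $\gamma>0$ satisfy $4C_0L^2\gamma^2\le1$. Put $y_s=v_s=0$ for $s\le0$, and suppose that for $t\ge1$,*

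$$v_t=\gamma u(x_t),\quad y_t=v_t+\sum_sp_{ts}y_s,\quad e_t=v_t-\sum_sm_{ts}v_s,\quad x_t=\nabla\varphi(y_t-e_t).$$

*Define $F_t(z)=F(y_t,z)$ and $V_t(z)=F_t(z)+\frac L2\|e_t\|_*^2$. Then $\|x_t-z\|^2\le4LV_t(z)$. Moreover, for $0\le n<t$ and $z\in X$,*

$$V_t(z)\le\sum_{n<s<t}p_{ts}V_s(z)+\langle v_t,x_t-z\rangle+\sum_{s\le n}p_{ts}\big[F_s(z)-F_s(x_t)\big]+4IL\gamma^2\sum_{s\le n}m_{ts}. \tag{7}$$

*Proof.* Put $\hat x_s=\nabla\varphi(y_s)$. For $s\ge1$ we have $\|\hat x_s-x_s\|\le L\|e_s\|_*$. Together with (3), this gives the first claim and

$$F_s(x_t)\ge\frac1{4L}\|x_t-x_s\|^2-\frac L2\|e_s\|_*^2 .$$

Since $v_t=\sum_sp_{ts}(y_t-y_s)$, the definition of $F$ gives the identity

$$F_t(z)=\langle v_t,x_t-z\rangle+F_t(x_t)+\sum_sp_{ts}\big[F_s(z)-F_s(x_t)\big]. \tag{8}$$

For $n<s<t$, the bracket is at most $V_s(z)-\frac1{4L}\|x_t-x_s\|^2$. By (3) and Jensen's inequality,

$$F_t(x_t)+\frac L2\|e_t\|_*^2\le L\|e_t\|_*^2\le LC_0\gamma^2\sum_{n<s<t}p_{ts}\|x_t-x_s\|^2+4IL\gamma^2\sum_{s\le n}m_{ts}.$$

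Since $LC_0\gamma^2\le1/(4L)$, combining these bounds proves (7). ∎

For a curve as in Lemma 1, set $\gamma=\kappa/\eta$ and $\eta_0=2\kappa L\sqrt{C_0}$. If $\eta\ge\eta_0$, Algorithm 1 satisfies the hypotheses of Lemma 2 with

$$p_{ts}=p_{t-s},\qquad m_{ts}=m_{t-s},\qquad y_t=\sum_{s\le t}r_{t-s}v_s.$$

The last term of (7) is then $\xi_{t-n}$, where $\xi_j$ decays exponentially, uniformly in $\eta\ge\eta_0$. The moments of $\sigma$ satisfy $r_{T-t}r_t\le r_T$, and $\sigma$ has mass arbitrarily near one. Hence

$$\sum_{t=1}^Tr_{T-t}\xi_t\le r_T\sum_{t\ge1}\xi_t/r_t\le Cr_T. \tag{9}$$

For $\tau>0$, Brouwer's theorem provides a quantal response equilibrium $z_\tau=\nabla\varphi(\gamma u(z_\tau)/\tau)$. Monotonicity and the maximizing property of $\nabla\varphi$ give, for all $x\in X$,

$$\gamma\langle u(x),x-z_\tau\rangle\le\gamma\langle u(z_\tau),x-z_\tau\rangle\le\tau\big(\mathcal R(x)-\mathcal R(z_\tau)\big). \tag{10}$$

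Thus $\operatorname{Gap}(z_\tau)\le\tau\varphi(0)/\gamma$. Taking $x=x^*$ gives $\mathcal R(z_\tau)\le\mathcal R(x^*)$. By lower semicontinuity, $z_\tau\to x^*$ as $\tau\to0$.

**Lemma 3.** *Let $k$ be as in Lemma 1, let $\eta\ge\eta_0$, and put $z=z_{q_T}$. Then*

$$\frac{\|x_T-z\|^2}{4L}\le\sum_{t=1}^Tr_{T-t}(q_t-q_T)\big(\mathcal R(z)-\mathcal R(x_t)\big)+Cr_T\le\varphi(0)\beta_T+Cr_T .$$

*Proof.* For $s\le0$ we have $F_s(z)-F_s(x_t)=\mathcal R(z)-\mathcal R(x_t)$. So (7) with $n=0$, together with (10), gives

$$V_t(z)\le\sum_{0<s<t}p_{t-s}V_s(z)+(q_t-q_T)\big(\mathcal R(z)-\mathcal R(x_t)\big)+\xi_t .$$

By induction and Lemma 1(2), any recursion $V_t\le\sum_{0<s<t}p_{t-s}V_s+f_t$ implies $V_T\le\sum_{t=1}^Tr_{T-t}f_t$. The two inequalities now follow from (9) and (5). ∎

### A.1. Proof of Proposition 1

Identity (8) holds for a single player facing arbitrary payoffs, and for every $\gamma>0$. Sum it over $t\le T$, and use $F\ge0$ and $F_t(x_t)\le2L\gamma^2$. This yields

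$$\sum_{t=1}^T\langle v_t,z-x_t\rangle\le\varphi_i(0)D_T+2L\gamma^2T .$$

Divide by $\gamma=\kappa/\eta$ and use $D_T\le2\kappa T/K_T$. ∎

### A.2. Proof of Theorem 1

Statement 3 implies statement 2. If $K_t$ is bounded, so are the scores, and a strictly dominated action keeps probability bounded away from zero. So statement 2 implies statement 1.

Now assume statement 1. We use a consequence of summation by parts: if $\limsup_T\frac1T\sum_{t\le T}a_t\le0$, then

$$\limsup_T\frac1{D_T}\sum_{t\le T}q_ta_t\le0. \tag{11}$$

**Step 1: weighted averages approach the equilibrium set.** Summing (7) with $n=0$ gives, for every $z\in X$,

$$0\le\sum_{t=1}^Tq_{T-t+1}V_t(z)\le\sum_{t=1}^T\langle v_t,x_t-z\rangle+\sum_{t=1}^Tq_t\big(\mathcal R(z)-\mathcal R(x_t)\big)+C. \tag{12}$$

Since $D_T=o(T)$, monotonicity implies $\sum_{t\le T}\langle u(z),z-x_t\rangle\le o(T)$.

Let $\tilde x_T=\sum_{t\le T}q_tx_t/D_T$. By (11), every limit point $\tilde x$ satisfies $\langle u(z),z-\tilde x\rangle\le0$ for all $z$. Letting $z$ approach $\tilde x$ along segments shows that $\tilde x$ is a Nash equilibrium.

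**Step 2: play is near $x^*$ in most periods.** Take $z=x^*$ in (12). The first sum on the right is nonpositive by monotonicity. By convexity, the second is at most $D_T(\mathcal R(x^*)-\mathcal R(\tilde x_T))$. This is at most $o(D_T)$ by Step 1 and lower semicontinuity. Hence

$$\sum_{t=1}^Tq_{T-t+1}V_t(x^*)=o(D_T).$$

Sum over $T\le2n$ and use $D_{2n}\le2D_n$. We obtain $D_n\sum_{t\le n}V_t(x^*)=o(nD_n)$. Thus $\|x_t-x^*\|^2$ has Cesàro mean zero. By lower semicontinuity, so does the bounded sequence $g_t=(\mathcal R(x^*)-\mathcal R(x_t))^+$.

**Step 3: play is near $x^*$ in all late periods.** Recall that $\mathcal R(z_{q_T})\le\mathcal R(x^*)$ and $z_{q_T}\to x^*$. By Lemma 3, it suffices to show

$$\sum_{t=1}^Tr_{T-t}(q_t-q_T)\,g_t\to0 .$$

For $t\le T/2$, (6) gives $r_{T-t}\le1/D_{\lfloor T/2\rfloor}$. The sum of these terms vanishes by (11).

For $t>T/2$, put $n=\lfloor T/4\rfloor$. Then $np_{2n}\le q_n\le1/S_n$, and $S_j/j$ is nonincreasing in $j$. Therefore

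$$r_{T-t}(q_t-q_T)\le(T-t)\,r_{T-t}\,p_{2n}\le\frac{S_T}{nS_n}\le\frac CT .$$

The sum of these terms vanishes by Step 2. ∎

### A.3. Proof of Theorem 2

**Sufficiency.** We have $\operatorname{Gap}(z_{q_T})\le q_T\varphi(0)/\gamma\le\eta\varphi(0)/K_T$. So Lemma 3 gives

$$\Gamma_T\le\frac{\eta\varphi(0)}{K_T}+C\sqrt{\varphi(0)\beta_T+r_T}. \tag{13}$$

By (6) and $S_T\le T$, both $\beta_T$ and $r_T$ are at most $2Tr_T/S_T\le2Tk_T/K_T$. This proves (2). Under (1), $tk_{2t}\le K_{2t}-K_t=o(K_t)$. Since $k$ is nonincreasing, the bound tends to zero.

**Necessity.** The following observation holds for any forgetting curve. Suppose $T$ is even and $K_{T/2}\le(1-a)K_T$. Then

$$\sum_{1\le s<t:\ K_s\le(1-a/2)K_T}k_{t-s}\ \ge\ \frac a2K_t\qquad\text{for all }t\le T. \tag{14}$$

Indeed, if $K_t\le(1-a/2)K_T$, every date qualifies. Otherwise the dates $s\le t/2$ qualify, and their weight is $K_t-K_{\lceil t/2\rceil}\ge aK_T/2$.

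By (4), we may assume $K_t\to\infty$. If (1) fails, some $a>0$ satisfies the hypothesis of (14) for infinitely many $T$. Rescale $k$ and $\eta$ together so that $2\eta=1$.

Let $\chi$ and $\psi$ be the probabilities of the first actions of players 1 and 2. Make each player's remaining actions payoff-equivalent, and give any other players zero payoffs. Let $G_i(d)$ be the probability of player $i$'s first action when its score leads by $d$. By Assumption 1, $G_i$ is a continuous, strictly increasing distribution function with finite mean. Set

$$\varepsilon=\frac a4\big[G_2(1)-G_2(1-a/2)\big],\qquad\psi^*=G_2(1)-\varepsilon .$$

For large $T$ as above, consider the zero-sum game that pays player 1

$$\tfrac12\big[\chi(\psi-\psi^*)-\psi/K_T\big].$$

Play follows

$$\chi_t=G_1\Big(\sum_{s<t}k_{t-s}(\psi_s-\psi^*)\Big),\qquad \psi_t=G_2\Big(\frac{K_t}{K_T}-\sum_{s<t}k_{t-s}\chi_s\Big).$$

Thus $\psi_s\le G_2(K_s/K_T)$, and (14) gives $\chi_t\le G_1(-\varepsilon K_t)$ for all $t\le T$.

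We claim that $\sum_{s<T}k_{T-s}G_1(-\varepsilon K_s)\to0$. The finite mean gives $\sum_sk_sG_1(-\varepsilon K_s)<\infty$, by comparison with an integral. For $s\le T/2$ we have $k_{T-s}\le k_s$, and $k_{T-s}\to0$ for fixed $s$, so dominated convergence applies. The remaining terms total at most $K_{T/2}G_1(-\varepsilon K_{T/2})$, which vanishes because the mean is finite.

Hence $\psi_T\to\psi^*+\varepsilon$ and $\chi_T\to0$ along our sequence of games. Player 1's gain from deviating is $(1-\chi_T)(\psi_T-\psi^*)/2$, which tends to $\varepsilon/2$. ∎

### A.4. Proof of Corollary 1

Parts 1 and 3 follow from Theorems 1 and 2. For part 2, and for later use, let $k$ be a regular curve of exact order $\log^{b-1}(j+1)/j$, with $b\in\{1,2\}$. Then $S_n$ has order $\log^b(n+1)$. We claim

$$p_n\le\frac C{n\log^{b+1}(n+1)},\qquad\beta_n\le\frac C{\log^2(n+1)}. \tag{15}$$

Evaluate $\hat p'=\hat r'/\hat r^2$ at $1-1/(2n)$. At this point,

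$$\hat p'\ge n^2p_n/4,\qquad \hat r\ge S_n/2,\qquad \hat r'\le Cn\log^{b-1}(n+1).$$

This proves the first bound. Next, (5) gives

$$\beta_n=\sum_{j=1}^{n-1}p_j(S_n-S_{n-j})\le C\log^{b-1}(n+1)\sum_{j=1}^{n-1}p_j\log\frac n{n-j}.$$

For $j\le n/2$ use $\log\frac n{n-j}\le2j/n$. For the other terms use $\sum_{j<n}\log\frac n{n-j}\le n$. The second bound follows.

With $b=1$, (13) and (4) give part 2. ∎

### A.5. Proof of the lower bounds in Theorems 3 and 4

Rescale the weights and $\eta$ together so that $3\eta=1$. Let $0\le w_{ts}\le W$, and write $K_s^*=\max_{l\le s}K_l$.

**Lemma 4.** *Suppose $K_t/\log t\to\infty$. For all sufficiently large $T$ with $K_T=K_T^*$, we have $\Gamma_T\ge\Lambda/90$ whenever $\Lambda\in(0,1]$ satisfies:*

- *(a) $\sum_{s<t}w_{ts}K_s\le(1-\Lambda)K_tK_T$ for every $t\le T$;*
- *(b) $\Lambda K_s\ge40\log K_T$ for every $s\le T$ with $K_s^*>K_T/4$.*

*Proof.* Put $\delta=1/K_T$ and $\psi^*=\tanh1-\Lambda/5$, so that $\psi^*\ge0.56$. Player 1 chooses $a\in\{-1,0,1\}$ and player 2 chooses $a'\in\{-1,1\}$. The zero-sum payoff to player 1 is

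$$\tfrac13\big(aa'-\psi^*|a|-\delta a'\big).$$

Let $\chi_t$ and $\psi_t$ be the means of $a$ and $a'$ in period $t$. Define

$$b_t=\sum_sw_{ts}\chi_s,\qquad \bar\psi_t=\frac1{K_t}\sum_sw_{ts}\psi_s,$$

with $\bar\psi_t=0$ if $K_t=0$. The logit formulas are

$$\psi_t=\tanh(\delta K_t-b_t),\qquad\chi_t=\frac{2\sinh(K_t\bar\psi_t)}{e^{K_t\psi^*}+2\cosh(K_t\bar\psi_t)} .$$

In particular,

$$|\chi_t|\le K_t|\bar\psi_t|\min\big\{1,\ 2e^{-K_t(\psi^*-|\bar\psi_t|)}\big\}. \tag{16}$$

We show by induction that $|b_t|\le\Lambda/10$ for $t\le T$. Suppose this holds before date $t$. On $[0,1]$, $\tanh$ is concave with slope at least $0.4$. So (a) gives, for $s\le t$,

$$|\bar\psi_s|\le\tanh(1-\Lambda)+\frac\Lambda{10}\le\psi^*-\frac\Lambda{10},\qquad|\bar\psi_s|\le\delta K_s^*+\frac\Lambda{10}. \tag{17}$$

The growth assumption gives $\sum_ssK_se^{-K_s/5}<\infty$. Fix $s_0$, independent of $T$, such that $\sum_{s>s_0}2WK_se^{-K_s/5}\le1/2$. We split the dates in $b_t$ into three groups.

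- For $s\le s_0$, use $|\chi_s|\le K_s|\bar\psi_s|$ and $|\psi_s|\le\delta K_s+W\sum_{l<s}|\chi_l|$. A finite induction gives $|\chi_s|\le C\delta$.
- For $s>s_0$ with $K_s^*\le K_T/4$, (17) gives $|\bar\psi_s|\le0.35$. Hence $|\chi_s|\le2K_se^{-K_s/5}(\delta Ws+\Lambda/10)$. These dates contribute at most $C\delta+\Lambda/20$.
- For the remaining dates, (b), (16) and (17) give $|\chi_s|\le2K_T^{-3}$. They contribute at most $2K_T^{-2}$.

Thus $|b_t|\le C\delta+\Lambda/20$. Condition (b) at $s=T$ says $\Lambda\ge40\delta\log K_T$, so the induction closes for large $T$.

It follows that $\psi_T\ge\psi^*+\Lambda/10$. At date $T$, action $1$ therefore beats action $0$ by at least $\Lambda/30$. By (17), action $0$ has the highest score, so its probability is at least $1/3$. ∎

**Theorem 3.** If $K_t/\log t\not\to\infty$, the bound follows from (4). Otherwise there are infinitely many $T=2^n$ with $K_{T/2}\le(1-1/n)K_T$, since the contrary would give $K_{2^n}=O(n)$.

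For these $T$, (14) gives condition (a) with $\Lambda=1/(4n^2)$. If $\Lambda K_T\ge160\log K_T$, then (b) holds because $K_t$ is nondecreasing, and so $\Gamma_T\ge c/n^2$. If not, then $K_T\le Cn^2\log n$, and (4) applies. ∎

**Theorem 4.** Put $B=\sqrt{3200W}$. If $K_t\le B\sqrt{t\log t}$ infinitely often, use (4). Otherwise $K_t/\sqrt t\to\infty$, so there are infinitely many $T$ with

$$K_s\le K_T\sqrt{s/T}\le K_T\Big(1-\frac{T-s}{2T}\Big)\qquad\text{for all }s\le T.$$

Since the weights are at most $W$, we have $\sum_sw_{ts}(t-s)\ge K_t^2/(2W)$. The mean of $T-s$ under the weights $w_{ts}/K_t$ is therefore at least $T-t+K_t/(2W)$. For large $T$ this is at least $B\sqrt{T\log T}/(4W)$, whether $t\le T/2$ or $t>T/2$. So (a) holds with

$$\Lambda=\frac B{8W}\sqrt{\frac{\log T}T}.$$

If $K_s^*>K_T/4$, then $s\ge T/16$, and so $K_s\ge B\sqrt{T\log T}/5$ for large $T$. Hence $\Lambda K_s\ge80\log T\ge40\log K_T$, using $K_T\le WT$. Lemma 4 completes the proof. ∎

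### A.6. Proof of the upper bound in Theorem 3

In the MNL model, $L=1$, $\mathcal R$ is negative entropy, and $F(y,z)=\mathrm{KL}(z\,\|\,\nabla\varphi(y))$. Let $h$ be the Hellinger distance,

$$h(z,x)^2=\sum_{i,a}\big(\sqrt{z_{ia}}-\sqrt{x_{ia}}\big)^2.$$

Then $\|z-x\|\le2h(z,x)$ and $h(z,x)^2\le\mathrm{KL}(z\|x)$. We need two further inequalities:

$$\mathrm{KL}(z\|x)\le\Big(2+\max_{i,a}\log\frac{z_{ia}}{x_{ia}}\Big)h(z,x)^2,\qquad|\mathcal R(z)-\mathcal R(x)|\le C\log N\cdot h(z,x). \tag{18}$$

The first is standard (cf. Birgé and Massart, 1998). It follows from the scalar inequality $w\log w-w+1\le(2+\log^+w)(\sqrt w-1)^2$.

For the second, the derivative of $w^2\log w^2$ on $[0,1]$ is bounded in absolute value by the increasing function $2w(2-\log w^2)$. Apply Cauchy–Schwarz together with $\sum_az_{ia}(2-\log z_{ia})^2\le C\log^2N$ and the same bound for $x$. That bound follows by splitting the sum at $z_{ia}=N^{-2}$.

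The curve in Theorem 3 is regular, with $d\mu=-\log(1-\rho)\,d\rho$. So (15) holds with $b=2$. Take $T$ large and put $\lambda=\lceil\log T\rceil$. For $\sqrt T\le n\le T$, both $S_n$ and $1/q_n$ have order $\lambda^2$, and $\beta_n\le C\lambda^{-2}$.

**Step 1: movement over long intervals.** Let $\tau\ge\tau'$. The definition of $z_\tau$ gives

$$\gamma\langle u(z_\tau),z_{\tau'}-z_\tau\rangle=\tau\big[\mathcal R(z_{\tau'})-\mathcal R(z_\tau)-\mathrm{KL}(z_{\tau'}\|z_\tau)\big].$$

Adding (10) for $\tau'$ at $x=z_\tau$ yields

$$\tau\,\mathrm{KL}(z_{\tau'}\|z_\tau)\le(\tau-\tau')\big(\mathcal R(z_{\tau'})-\mathcal R(z_\tau)\big).$$

By (18), $h(z_\tau,z_{\tau'})\le C(1-\tau'/\tau)\log N$. By (15), $1-q_T/q_s\le C\log(eT/s)/\lambda$ for $\sqrt T\le s\le T$. Applying Lemma 3 at dates $s$ and $T$, we obtain

$$\|x_s-x_T\|\le\frac{C\log N}\lambda\log\frac{eT}s\qquad(\sqrt T\le s\le T). \tag{19}$$

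**Step 2: movement over short intervals.** Constants in this step do not depend on $\eta\ge\eta_0$ or on $N$. Define

$$\omega(j)=\max_{T-j\le s\le T}h(\hat x_s,\hat x_T)^2\le2I.$$

Fix an integer $\ell\in[\sqrt T,T]$ and put $n=T-\ell$. By Brouwer's theorem there is $z=\nabla\varphi(\zeta)$ with

$$q_\ell\,\zeta=\gamma u(z)+\sum_{s\le n}p_{T-s}y_s .$$

As in (10), and because $\sum_{s\le n}p_{T-s}=q_\ell$,

$$\langle v_t,x_t-z\rangle\le\sum_{s\le n}p_{T-s}\big[F_s(x_t)-F_s(z)\big].$$

Insert this in (7). For $n<t\le T$ we have $p_{t-s}\ge p_{T-s}$, so the terms $F_s(x_t)$ can be dropped. Solving the recursion as in Lemma 3 gives

$$V_t(z)\le\sum_{s\le n}\pi_{ts}F_s(z)+Cr_{t-n},\qquad\pi_{ts}=\sum_{n<l\le t}r_{t-l}\,(p_{l-s}-p_{T-s})\ge0. \tag{20}$$

Restrict attention to $T-\ell/\lambda\le t\le T$. Then $r_{t-n}\le C\lambda/\sqrt T$. By (5),

$$\sum_{s\le n}\pi_{ts}=1-q_\ell S_{t-n}=\beta_\ell+q_\ell(S_\ell-S_{t-n})\le C\lambda^{-2}.$$

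Telescoping in $s$ and using (15),

$$\sum_{s<T-\lambda^6\ell}\pi_{ts}\le S_\ell\,\ell\,p_{(\lambda^6-1)\ell}\le C\lambda^{-6}.$$

All coordinates of $\zeta$ and $y_s$ are at most $C\gamma\lambda^2$ in absolute value. So (18) gives $F_s(z)\le(2+C\gamma\lambda^2)\,h(z,\hat x_s)^2$.

Let $M_\ell$ be the maximum of $V_t(z)$ over our range of $t$. For $s\ge T-\lambda^6\ell$, the triangle inequality through $\hat x_T$ gives $h(z,\hat x_s)^2\le2M_\ell+2\omega(\lambda^6\ell)$. Therefore (20) implies

$$M_\ell\le C(\gamma+\lambda^{-2})\big(M_\ell+\omega(\lambda^6\ell)\big)+C\lambda^{-4}.$$

Take $\eta$ and $T$ large enough that $C(\gamma+\lambda^{-2})\le1/10$. Then

$$\omega(\ell/\lambda)\le4M_\ell\le\tfrac12\,\omega(\lambda^6\ell)+C\lambda^{-4}. \tag{21}$$

Let $d=\lceil4\log_2\lambda\rceil$ and $\ell_0=\lfloor T\lambda^{-7d}\rfloor$, which exceeds $\sqrt T$ for large $T$. Apply (21) with $\ell=\lambda^{7j}\ell_0$ for $j=d,d-1,\dots,0$. This gives $M_{\ell_0}\le C\lambda^{-4}$. With $J=\ell_0/\lambda$, the first claim of Lemma 2 yields

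$$\|x_s-x_T\|\le C\lambda^{-2}\quad(T-J\le s\le T),\qquad\text{where }\log(T/J)\le C\log^2\lambda. \tag{22}$$

**Step 3: the gap.** For every $z\in X$ we have $\langle\theta_T,z-x_T\rangle\le\varphi(0)$. Since $u$ is Lipschitz,

$$\operatorname{Gap}(x_T)\le\frac{\eta\varphi(0)}{K_T}+\frac C{K_T}\sum_{s=1}^{T-1}k_{T-s}\|x_s-x_T\| .$$

The first term is at most $C\lambda^{-2}\log N$. The second splits into four ranges of dates.

- Dates $s\ge T-J$ contribute at most $C\lambda^{-2}$, by (22).
- Dates $T/2\le s<T-J$ carry a share of at most $C\lambda^{-1}\log^2\lambda$ of $K_T$. By (19) they contribute at most $C\lambda^{-2}\log^2\lambda\,\log N$.
- Each date $\sqrt T\le s<T/2$ carries a share of at most $C/(\lambda T)$. By (19) these dates contribute at most $C\lambda^{-2}\log N$.
- Earlier dates contribute at most $C/\sqrt T$.

This proves the bound for large $T$. Since $\operatorname{Gap}\le2I$, the remaining dates are covered by increasing $C$. ∎

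### A.7. Proof of the upper bound in Theorem 4

Put $\tau_t=1/(2\sqrt t)$. The algorithm satisfies the hypotheses of Lemma 2 with

$$\gamma=\tfrac13,\qquad C_0=2,\qquad m_{t,t-1}=1,\qquad p_{t,t-1}=1-\tau_t,\qquad p_{t,-1}=\tau_t.$$

Fix $T$, and write $z=z_{\tau_T}$ and $V_t=V_t(z)$. By (7) and (10), for $2\le t\le T$,

$$V_t\le(1-\tau_t)V_{t-1}+(\tau_t-\tau_T)\big(\mathcal R(z)-\mathcal R(x_t)\big).$$

The triangle inequality through $\hat x_t$ gives $h(z,x_t)^2\le2F_t(z)+2F_t(x_t)\le2V_t$. Also $\tau_t-\tau_T\le\tau_t(T-t)/T$. By (18), the last term is therefore at most

$$\frac{\tau_t}2V_t+C\log^2N\cdot\tau_t\,\frac{(T-t)^2}{T^2}.$$

We have $(1-\tau_t)/(1-\tau_t/2)\le1-\tau_T/2$ and $V_1\le C\log N$. Iterating gives

$$V_T\le Ce^{-\sqrt T/4}\log N+\frac{C\log^2N}{T^2}\sum_{t=2}^Te^{-(T-t)/(4\sqrt T)}\frac{(T-t)^2}{\sqrt t}\le\frac{C\log^2N}T .$$

Finally, $\|x_T-z\|\le2\sqrt{V_T}$ and $\operatorname{Gap}(z)\le3\tau_TI\log N$. Hence $\Gamma_T\le C\log N/\sqrt T$. ∎
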